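# Classical Solutions of Nonautonomous Parabolic Riccati Equations under Sharp Dini-Type Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differential Riccati equation of an abstract nonautonomous parabolic regulator problem with boundary control and finite horizon. Acquistapace and Terreni proved that it has a classical solution, continuously differentiable in operator norm, when all data are Hölder continuous in time. We show that the control operator and the control weight need only be continuous. For the generators and the state weight it suffices that suitable moduli of continuity belong to $L^p(dh/h)$, where $p>1$ depends only on the sectoriality constants and $p=2$ is allowed for dissipative generators. Abstract counterexamples show that this determines exactly which concave moduli are sufficient, both for general and for dissipative generators. Under the same regularity assumptions, a nonnegative final datum is attained by a classical solution if and only if the weighted final-state map is closable.

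## Introduction

Given complex Hilbert spaces $H,\mathcal U$, times $0\le s<T$, and $x\in H$, we wish to minimize

$$J_s(u)=\int_s^T\{(M(t)y(t)|y(t))+(N(t)u(t)|u(t))\}\,dt+(P_Ty(T)|y(T)),\tag{0.1}$$

where $u$ is a square integrable control and

$$y(t)=U(t,s)x-\int_s^tU(t,r)A(r)G(r)u(r)\,dr.\tag{0.2}$$

The operators $A(t)$ generate analytic semigroups, $U(t,s)$ is their evolution operator, and $G(t)$ lifts the boundary data. The corresponding Riccati equation is

$$Q'(t)+\Lambda(t)Q(t)=-M(t)+K_Q(t)^*N(t)^{-1}K_Q(t),\qquad t\in[0,T[.\tag{0.3}$$

Here $K_Q=-G^*A^*Q$, and $\Lambda(t)Q$ is the bounded extension of $A(t)^*Q+QA(t)$, as in Da Prato [D]. A solution is *classical* if $Q'$ and $\Lambda Q$ exist and are continuous on $[0,T[$ in the norm of $\mathcal L(H)$.

For the autonomous theory, including the role of closability of the final cost, we refer to Lasiecka and Triggiani [LT] and Flandoli [Fl]. The nonautonomous equation was solved in integral form, for regular $P_T$, in [AFT]. Acquistapace and Terreni then proved that the operator $P(t)$ representing the optimal cost is a classical solution with strong limit $P_T$; see [AT1, Theorems 5.5 and 8.2] and [AT2]. They assume Hölder conditions on $A$, $A^*$, $G$, $M$, $N$, and a closedness or closability condition on $P_T$. The recent study of uniqueness by Acquistapace and Bartaloni [AB] keeps these hypotheses. We know of no classical solvability theorem for (0.3) under weaker ones.

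Our aim is to determine how much time regularity is needed. Call a function $\omega\ge0$ *$p$-Dini* if $\int_0^T\omega(h)^p\,dh/h<\infty$. Let $\omega_M$ be the modulus of continuity of $M$, and let $\kappa$ measure the oscillation of $A$ as in Hypothesis 1.2. Under Hypotheses 1.1–1.3 below we prove the following.

(i) There is $p>1$, depending only on the sectoriality constants, such that $P$ is a classical solution whenever $\kappa$ and $\omega_M$ are $p$-Dini. If every $A(t)$ is dissipative, one may take $p=2$. The functions $N$ and $[-A]^\alpha G$ need only be continuous, and $P_T\ge0$ is arbitrary (Theorem 5.1).

(ii) For a concave modulus $\omega$, the bound $\kappa+\omega_M\le c\,\omega$ makes $P$ classical for all such problems if and only if $\omega$ is $p$-Dini for every $p>1$. For problems with dissipative generators the exact condition is that $\omega$ be $2$-Dini. The conditions are necessary for $A$ and for $M$ separately (Theorem 6.1, Corollary 6.2). For $\omega(h)\sim|\log h|^{-\beta}$ the two ranges are $\beta\ge1$ and $\beta>\frac12$.

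(iii) The operator $P(t)$ has an explicit strong limit as $t\to T^-$. Under the regularity assumptions of (i), a classical solution with strong limit $P_T$ exists if and only if the map $u\mapsto P_T^{1/2}y(T)$, for $x=0$ and controls vanishing near $T$, is closable (Proposition 3.1, Theorem 5.2).

In [AT1] the quadratic term of (0.3) is shown to be Hölder continuous in time. We use instead the fact that its range lies in the domain of a fractional power of $-A(t)^*$. The principle that space regularity can replace time regularity is classical for linear equations [Sin]. The other terms are handled by a Littlewood–Paley estimate. Related thresholds occur in the different problem of maximal $L^2$-regularity for forms: see [HO] for a Dini condition, [AO] for the use of quadratic estimates, and [Fa], [Ni] for counterexamples. We do not discuss uniqueness or Hölder regularity of the optimal pair.

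Section 1 gives the assumptions, and Section 2 constructs the evolution operator under them. Section 3 derives the integral equation for $P$, and Section 4 treats the linear equation associated with $\Lambda(t)$. The main theorems are proved in Sections 5 and 6, and Section 7 contains examples. Appendix A proves the Littlewood–Paley estimate.

We write $\Sigma(H)$ for the bounded self-adjoint operators and $\Sigma^+(H)$ for the nonnegative ones. Continuity of operator-valued functions refers to the operator norm unless stated otherwise. We abbreviate

$$A_t:=-A(t),\qquad A_t^{*\theta}:=(A_t^*)^\theta,\qquad S_t(h):=e^{hA(t)}.$$

## 1. Assumptions

**Hypothesis 1.1.** Each $A(t)$, $t\in[0,T]$, is closed and densely defined. There are $c_0>0$ and $\vartheta\in\,]\pi/2,\pi[$ such that

$$\|(\lambda-A(t))^{-1}\|\le c_0(1+|\lambda|)^{-1}\qquad\text{if }\lambda=0\text{ or }|\arg\lambda|\le\vartheta.\tag{1.1}$$

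**Hypothesis 1.2.** There are $\sigma\in\,]0,1[$ and a bounded measurable $\kappa\ge0$, with $\kappa(h)\to0$ as $h\to0^+$, such that

$$|(A_tz|v)-(z|A_r^*v)|\le\kappa(h)\big(\|z\|+h\|A_tz\|\big)\|A_r^{*(1-\sigma)}v\|\tag{1.2}$$

for $0\le t<r\le T$, $h=r-t$, $z\in D(A_t)$, and $v\in D(A_r^*)$.

**Hypothesis 1.3.** For some $\alpha\in\,]0,1[$, the function $B(t):=A_t^\alpha G(t)$ belongs to $C([0,T],\mathcal L(\mathcal U,H))$. Moreover $M\in C([0,T],\Sigma^+(H))$, $N\in C([0,T],\Sigma^+(\mathcal U))$ with $N(t)\ge\nu>0$, and $P_T\in\Sigma^+(H)$.

These hypotheses are in force in Sections 2–5. Dini conditions will be stated where they are used.

**Definition 1.4.** A number $p\in\,]1,2]$ is *admissible* if, with $q=p/(p-1)$,

$$\int_0^\infty\|hA_tS_t(h)x\|^q\,\frac{dh}h\le c\|x\|^q,\qquad x\in H,\ t\in[0,T].\tag{1.3}$$

By Proposition A.1 there is always an admissible $p$ depending only on $c_0$ and $\vartheta$, and $p=2$ is admissible if every $A(t)$ is dissipative.

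We check that Hypothesis 1.2 follows from the corresponding hypothesis of [AT1].

**Proposition 1.5.** *Assume Hypothesis 1.1. Let $\rho,\mu\in\,]0,1]$ with $\delta:=\rho+\mu-1>0$. Suppose that*

$$\|A_t(\lambda+A_t)^{-1}(A_t^{-1}-A_s^{-1})\|\le c|t-s|^\mu(1+\lambda)^{-\rho},\qquad\lambda>0,\ t,s\in[0,T],$$

*and that the same holds for $\{A_t^*\}$. Then Hypothesis 1.2 holds with $\sigma=\delta/4$ and $\kappa(h)=ch^{\delta/2}$.*

*Proof.* Put $X=(A_r^{-1}-A_t^{-1})A_t(1+hA_t)^{-1}$. The condition on the adjoints, with $\lambda=1/h$, gives $\|X\|\le ch^\delta$. The other condition and Balakrishnan's formula give $\|A_r^{\rho/2}(A_r^{-1}-A_t^{-1})\|\le ch^\mu$, so $\|A_r^{\rho/2}X\|\le ch^{\delta-\rho}$. By the moment inequality, $\|A_r^{\delta/4}X\|\le ch^{\delta/2}$. The left side of (1.2) equals $|(X(1+hA_t)z|A_r^*v)|$, and the result follows. ∎

## 2. The State Equation

We use the standard consequences of (1.1), see [Ha]. These are the moment inequality and, for some $a>0$,

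$$\|A_t^\theta S_t(h)\|\le c_\theta h^{-\theta}e^{-ah}\ \ (\theta\ge0),\qquad\|(1-S_t(h))A_t^{-\theta}\|\le c_\theta h^\theta\ \ (0\le\theta\le1).\tag{2.1}$$

They also hold for the adjoints.

Let $h=r-t>0$. Taking $z=A_t^{-1}x$ and $v=A_r^{*-1}f$ in (1.2), we see that the following operator is everywhere defined:

$$\Delta(t,r):=A_r^\sigma(A_r^{-1}-A_t^{-1}),\qquad\|\Delta(t,r)x\|\le\kappa(h)\big(\|A_t^{-1}x\|+h\|x\|\big).\tag{2.2}$$

Thus $t\mapsto A_t^{-1}$ is continuous, and $D(A_t)\subseteq D(A_r^\sigma)$ for $t\le r$. Set

$$\Gamma(t,r):=\Delta(t,r)A_tS_t(h)=[A_r^{\sigma-1}A_t-A_r^\sigma]S_t(h).\tag{2.3}$$

By (2.1) and (2.2),

$$\|\Gamma(t,r)z\|\le c\kappa(h)\|S_t(h/2)z\|,\qquad\|A_t^{*\theta}\Gamma(t,r)^*\|\le c_\theta h^{-\theta}\quad(\theta\ge0).\tag{2.4}$$

The operator $A_r^{-1}A_tS_t(h)=S_t(h)+A_r^{-\sigma}\Gamma(t,r)$ is uniformly bounded, and $\|A_tS_t(h)\|\le c/h$. Applying the moment inequality and taking adjoints, we get

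$$\|A_t^*S_t(h)^*A_r^{*-\theta}\|\le c_\theta h^{\theta-1},\qquad0\le\theta\le1.\tag{2.5}$$

For $\varepsilon\in[0,1]$ let $A_{t,\varepsilon}=A_t(1+\varepsilon A_t)^{-1}$, so that $A_{t,\varepsilon}^{-1}=A_t^{-1}+\varepsilon$. The identity

$$(\lambda+A_{t,\varepsilon})^{-1}=\frac\varepsilon{1+\varepsilon\lambda}+\frac1{(1+\varepsilon\lambda)^2}\Big(\frac\lambda{1+\varepsilon\lambda}+A_t\Big)^{-1}$$

shows that the operators $-A_{t,\varepsilon}$ satisfy (1.1) with a uniform constant. We have $A_{r,\varepsilon}^\sigma=(1+\varepsilon A_r)^{-\sigma}A_r^\sigma$ on $D(A_r^\sigma)$, with a uniformly bounded first factor, and $\|A_t^{-1}x\|\le c\|A_{t,\varepsilon}^{-1}x\|$. Hence the corresponding operators $\Delta_\varepsilon$ and $\Gamma_\varepsilon$ satisfy (2.2) and (2.4) up to a constant independent of $\varepsilon$.

**Lemma 2.1.** *The following statements hold, as do their analogues for the adjoints.*

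(i) *For $\theta\ge0$, the operator $A_{t,\varepsilon}^\theta S_{t,\varepsilon}(h)$ is continuous in $(t,\varepsilon,h)$ for $h>0$. Moreover $S_t(h)$ is strongly continuous in $(t,h)$ for $h\ge0$.*

(ii) *Let $X$ be a continuous operator-valued function of $(t,\varepsilon)$ and possibly other variables. If $A_{t,\varepsilon}^\theta X$ is locally bounded and $0\le\theta'<\theta\le1$, then $A_{t,\varepsilon}^{\theta'}X$ is continuous. The same holds with $\varepsilon=0$ fixed.*

*Proof.* The inverses, and hence the resolvents, are continuous in $(t,\varepsilon)$. The first assertion follows from the Dunford integral. For $x=A_{t_0}^{-1}f$ we have

$$\|S_t(h)x-x\|\le ch\|f\|+c\|(A_t^{-1}-A_{t_0}^{-1})f\|,$$

which gives strong continuity by density. Finally, by (2.1), $A_{t,\varepsilon}^{\theta'}X$ is the locally uniform limit of $A_{t,\varepsilon}^{\theta'}S_{t,\varepsilon}(h)X$ as $h\to0^+$. ∎

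We may decrease $\sigma$, at the cost of multiplying $\kappa$ by a constant. By Lemma 2.1(ii) we can therefore assume that $\Delta_\varepsilon(t,r)$ is jointly continuous for $t\le r$ and $\varepsilon\in[0,1]$. Similarly we assume $\alpha<\frac12$.

The next construction follows the method of frozen coefficients and Yosida approximations of [AT3].

**Proposition 2.2.** *The evolution operators $U_\varepsilon(\tau,t)$ of the bounded families $\{-A_{t,\varepsilon}\}$ converge, as $\varepsilon\to0^+$, to an evolution operator $U(\tau,t)$. Both $U$ and $U^*$ are strongly continuous for $t\le\tau$. For $\theta\in[0,1[$, the function $A_t^{*\theta}U(\tau,t)^*$ is continuous for $t<\tau$, and*

$$\|A_t^{*\theta}U(\tau,t)^*\|\le c_\theta(\tau-t)^{-\theta}.\tag{2.6}$$

*With $V(\tau,t):=A_t^{*(1-\sigma)}U(\tau,t)^*$ we have*

$$U(\tau,t)z=z-\int_t^\tau V(\tau,r)^*A_r^\sigma z\,dr,\qquad z\in D(A_s),\ s\le t\le\tau.\tag{2.7}$$

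*Proof.* For $\varepsilon>0$, differentiate $r\mapsto U_\varepsilon(\tau,r)S_{t,\varepsilon}(r-t)$, integrate, and take adjoints. Omitting the index $\varepsilon$, we obtain

$$U(\tau,t)^*=S_t(\tau-t)^*+\int_t^\tau\Gamma(t,r)^*V(\tau,r)\,dr,\tag{2.8}$$

$$V(\tau,t)=A_t^{*(1-\sigma)}S_t(\tau-t)^*+\int_t^\tau A_t^{*(1-\sigma)}\Gamma(t,r)^*V(\tau,r)\,dr.\tag{2.9}$$

The free term and the kernel of (2.9) are jointly continuous, including at $\varepsilon=0$. They are bounded by $c(\tau-t)^{\sigma-1}$ and $c(r-t)^{\sigma-1}$. So for every $\varepsilon\in[0,1]$ the Neumann series gives a unique solution bounded by $c(\tau-t)^{\sigma-1}$, and this solution is continuous in $(\varepsilon,\tau,t)$ for $t<\tau$.

For $\varepsilon=0$ define $U$ by (2.8). Then $V=A_t^{*(1-\sigma)}U^*$ and $U_\varepsilon(\tau,t)\to U(\tau,t)$ in norm, so the evolution law holds. Estimate (2.6) follows from (2.8) and (2.4). The continuity assertions follow from Lemma 2.1 and the bound $\|U(\tau,t)-S_t(\tau-t)\|\le c(\tau-t)^\sigma$.

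Formula (2.7) is clear for $\varepsilon>0$. It passes to the limit because

$$A_{r,\varepsilon}^\sigma A_s^{-1}=A_{r,\varepsilon}^\sigma A_r^{-1}-\Delta_\varepsilon(s,r)$$

is continuous in $(r,\varepsilon)\in[s,T]\times[0,1]$. ∎

**Remark 2.3.** Under the hypotheses of [AT1], the evolution operator used there satisfies (2.6) and $\partial_tU(\tau,t)^*=A_t^*U(\tau,t)^*$; see [AT1, Hypothesis 1.3 and Lemma 6.7]. The differentiation above then gives (2.8) and (2.9), so that operator coincides with ours.

The kernel in (0.2) is understood as

$$k(t,r):=[A_r^{*(1-\alpha)}U(t,r)^*]^*B(r),\qquad\|k(t,r)\|\le c(t-r)^{\alpha-1}.$$

It is continuous for $r<t$, and $k(t,r)=U(t,t')k(t',r)$ for $r<t'\le t$. Extending controls by zero on $[0,s]$, we write (0.2) as $y=U(\cdot,s)x+Lu$, where

$$(Lu)(t)=\int_0^tk(t,r)u(r)\,dr.$$

The operator $L$ is bounded from $L^2(0,T;\mathcal U)$ to $L^2(0,T;H)$. Likewise, in (0.3) we set

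$$K_Q(t):=B(t)^*A_t^{*(1-\alpha)}Q(t).$$

## 3. The Operator $P(t)$

Let $\mathcal D_c$ be the space of controls in $L^2(0,T;\mathcal U)$ that vanish near $T$. On it we define $L_Tu=\int_0^Tk(T,r)u(r)\,dr$.

Fix a subspace $\mathcal D$ with $\mathcal D_c\subseteq\mathcal D\subseteq L^2(0,T;\mathcal U)$, and a linear extension of $L_T$ to $\mathcal D$. The cases of interest are $\mathcal D_c$ itself and the domain $D(L_{0T})$ of [AT1, (2.7)]. We take the infimum of $J_s$ over all $u\in\mathcal D$ vanishing on $[0,s]$, with $y(T)=U(T,s)x+L_Tu$.

In $\mathcal H=L^2(0,T;H)\times L^2(0,T;\mathcal U)\times H$ put

$$\Theta u=(M^{1/2}Lu,\ N^{1/2}u,\ P_T^{1/2}L_Tu),\qquad\xi_sx=(1_{[s,T]}M^{1/2}U(\cdot,s)x,\ 0,\ P_T^{1/2}U(T,s)x).$$

Then $J_s(u)=\|\xi_sx+\Theta u\|^2$.

Every element of the closure of $\Theta\mathcal D$ has the form $(M^{1/2}Lu,N^{1/2}u,z)$ with $u\in L^2$. Let $\mathcal Y_s$ be the closed subspace of those with $u=0$ on $[0,s]$, and let $E_s$ be the orthogonal projection onto it.

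If $s<T$ and $\Theta u_n$ tends to an element of $\mathcal Y_s$, then $\Theta(1_{[0,s]}u_n)\to0$. Thus the elements $\Theta u$ with $u=0$ on $[0,s]$ are dense in $\mathcal Y_s$, and

$$\inf J_s=(P(s)x|x),\qquad P(s):=\xi_s^*(1-E_s)\xi_s\in\Sigma^+(H).\tag{3.1}$$

In the setting of [AT1] this is the Riccati operator of that paper, by [AT1, (5.12)].

Let $Z$ be the closed subspace of all limits of $P_T^{1/2}L_Tu_n$, where $u_n\in\mathcal D$ and $u_n\to0$ in $L^2$. Let $\Pi$ be the orthogonal projection onto $Z^\perp$. Discarding $Z$ corresponds to taking the regular part of a quadratic form in the sense of Simon [Sim].

**Proposition 3.1.** *As $t\to T^-$, $P(t)$ converges strongly to $P_T^{1/2}\Pi P_T^{1/2}$. This limit equals $P_T$ if and only if $P_T^{1/2}L_T$ is closable on $\mathcal D$.*

*Proof.* The spaces $\mathcal Y_t$ decrease to $\mathcal Y_T=\{0\}\times\{0\}\times Z$, so $E_t\to E_T$ strongly. By Proposition 2.2, $\xi_t\to\xi_T$ and $\xi_t^*\to\xi_T^*$ strongly. This gives the limit. Since $Z$ lies in the closure of the range of $P_T^{1/2}$, the limit equals $P_T$ exactly when $Z=\{0\}$. ∎

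Fix $t<T$ and $x\in H$, and write $x_r=U(r,t)x$. For $r\in[t,T[$ consider the trajectory that is uncontrolled up to time $r$ and minimizing afterwards:

$$\eta^r:=(1-E_r)\xi_tx=(M^{1/2}y^r,\ N^{1/2}u^r,\ w^r).$$

Here $u^r=0$ on $[0,r]$ and $y^r=1_{[t,T]}U(\cdot,t)x+Lu^r$. For $\zeta\in[t,T[$ define

$$g^r(\zeta)=k(T,\zeta)^*P_T^{1/2}w^r+\int_\zeta^Tk(\varrho,\zeta)^*M(\varrho)y^r(\varrho)\,d\varrho.$$

For $v\in\mathcal D_c$ vanishing on $[0,t]$, Fubini's theorem gives

$$(\eta^r|\Theta v)=\int_t^T(g^r+Nu^r|v)\,d\zeta.\tag{3.2}$$

Since $\eta^r\perp\mathcal Y_r$, it follows that $u^r=-N^{-1}g^r$ on $[r,T[$.

**Lemma 3.2.** *The function $g^r$ is continuous on $[t,T[$. With $c$ independent of $t$ and $r$,*

$$\|u^r(\zeta)\|+\|y^r(\zeta)\|+\|g^r(\zeta)\|\le c(T-\zeta)^{\alpha-1}\|x\|.$$

*Proof.* We use the bootstrap argument of [LT] and [AT1]. Set

$$f=\|u^r(\cdot)\|+\|y^r(\cdot)\|,\qquad\phi(\zeta)=(T-\zeta)^{\alpha-1},\qquad If(\zeta)=\int_t^T|\zeta-\varrho|^{\alpha-1}f(\varrho)\,d\varrho.$$

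From $\|\eta^r\|\le c\|x\|$ we get $\|f\|_{L^2}+\|w^r\|\le c\|x\|$, and hence $f\le c\|x\|\phi+cIf$ almost everywhere. Since $I\phi(\zeta)\le c(T-\zeta)^{2\alpha-1}\le c\phi(\zeta)$, iteration gives

$$f\le c_m\|x\|\phi+c^mI^mf.$$

By Young's inequality, $I^m$ maps $L^2$ boundedly into $L^\infty$ for large $m$. This bounds $f$. The assertions about $g^r$ then follow from its definition. ∎

**Proposition 3.3.** *For each $\theta\in[0,1[$, the function $A_t^{*\theta}P(t)$ is continuous on $[0,T[$ and bounded by $c_\theta(T-t)^{-\theta}$. With $F=M-K_P^*N^{-1}K_P$ and $0\le t\le\tau<T$,*

$$P(t)=U(\tau,t)^*P(\tau)U(\tau,t)+\int_t^\tau U(r,t)^*F(r)U(r,t)\,dr.\tag{3.3}$$

*Proof.* The vector $\xi_tx-\xi_rx_r$ has only a first component, which is supported in $[t,r]$. It is therefore orthogonal to $\mathcal Y_r$ and to $\xi_rH$. Hence

$$\|\eta^r\|^2=\int_t^r(M(\varrho)x_\varrho|x_\varrho)\,d\varrho+(P(r)x_r|x_r),\tag{3.4}$$

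$$P(r)x_r=\xi_r^*\eta^r=U(T,r)^*P_T^{1/2}w^r+\int_r^TU(\varrho,r)^*M(\varrho)y^r(\varrho)\,d\varrho.$$

The last formula with $r=t$, together with (2.6) and Lemma 3.2, gives the bound on $A_t^{*\theta}P(t)$. For general $r$ it gives $K_P(r)x_r=g^r(r)$.

Let $t\le r<r'\le\tau$ and $v=1_{[r,r']}u^r$. Then $\eta^r-\eta^{r'}\in\mathcal Y_r$ and $\eta^r-\eta^{r'}-\Theta v\in\mathcal Y_{r'}$. By orthogonality and (3.2),

$$\|\eta^{r'}\|^2-\|\eta^r\|^2=\|\eta^{r'}-\eta^r\|^2=-(\eta^{r'}|\Theta v)=\int_r^{r'}(g^{r'}|N^{-1}g^r)\,d\zeta.\tag{3.5}$$

In particular $\|\eta^{r'}-\eta^r\|\le c_\tau(r'-r)^{1/2}\|x\|$. Split the integral defining $g^{r'}(\zeta)-g^r(\zeta)$ at $\zeta+\ell$, where $0<\ell<(T-\tau)/2$. Using Lemma 3.2 on the first part, we find

$$\sup_{t\le\zeta\le\tau}\|g^{r'}(\zeta)-g^r(\zeta)\|\le c_\tau\big[\ell^\alpha+\ell^{\alpha-1}(r'-r)^{1/2}\big]\|x\|.$$

Thus $g^r(\zeta)$ is jointly continuous in $(r,\zeta)$. By (3.5), $\|\eta^r\|^2$ is a $C^1$ function of $r$, with derivative $\|N(r)^{-1/2}K_P(r)x_r\|^2$. Integrating and using (3.4), we obtain

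$$(P(t)x|x)=(P(\tau)x_\tau|x_\tau)+\int_t^\tau(F(r)x_r|x_r)\,dr.$$

Here $F$ is bounded on $[0,\tau]$, and $U(r,t)$ is bounded and norm continuous for $t<r$. So the right side is continuous in $t<\tau$, uniformly for $\|x\|\le1$, and $P$ is continuous. By Lemma 2.1(ii), so are $A_t^{*\theta}P(t)$ and $F$. Polarization gives (3.3). ∎

## 4. The Operators $\Lambda(t)$ and the Linear Equation

We say that $W\in\Sigma(H)$ belongs to $D_{\Lambda(t)}$ if the form $(Wx|A(t)y)+(A(t)x|Wy)$, defined on $D(A_t)$, is bounded in the norm of $H$. The operator representing this form is $\Lambda(t)W$. For such $W$,

$$W=-\int_0^\infty S_t(h)^*[\Lambda(t)W]S_t(h)\,dh,\qquad\|A_t^{*\theta}W\|\le c_\theta\|\Lambda(t)W\|\quad(0\le\theta<1).\tag{4.1}$$

Writing $Y=A_t^{*(1-\sigma)}W$, we get by density

$$(\Lambda(t)Wx|y)=-(Yx|A_t^\sigma y)-(A_t^\sigma x|Yy),\qquad x,y\in D(A_t^\sigma).\tag{4.2}$$

By (4.1) and Lemma 2.1, $K_Q$ is well defined and continuous whenever $Q$ and $\Lambda Q$ are continuous. This gives a precise meaning to classical solutions of (0.3).

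For $F\in C([0,T[,\Sigma(H))$ consider

$$W'(t)+\Lambda(t)W(t)=-F(t),\qquad t\in[0,T[.\tag{4.3}$$

We call $W$ a *mild* solution if (3.3) holds with $W$ in place of $P$. By Proposition 2.2, $A_t^{*\theta}W(t)$ is then continuous on $[0,T[$ for $0\le\theta<1$. We put $Y(t)=A_t^{*(1-\sigma)}W(t)$.

**Lemma 4.1.** (i) *A mild solution satisfies, for $s\le t<T$ and $x,y\in D(A_s)$,*

$$\frac d{dt}(W(t)x|y)=(Y(t)x|A_t^\sigma y)+(A_t^\sigma x|Y(t)y)-(F(t)x|y).\tag{4.4}$$

*Moreover, for $t<\tau<T$, with $S=S_t(r-t)$ and $\Gamma=\Gamma(t,r)$,*

$$W(t)=S_t(\tau-t)^*W(\tau)S_t(\tau-t)+\int_t^\tau\big[S^*F(r)S+\Gamma^*Y(r)S+S^*Y(r)^*\Gamma\big]\,dr.\tag{4.5}$$

(ii) *Every classical solution is mild.*

(iii) *A mild solution is classical if it is of class $C^1$. It is also classical if $W(t)\in D_{\Lambda(t)}$ for all $t$ and $\Lambda W$ is continuous.*

*Proof.* (i) For $X\in\Sigma(H)$, (2.7) gives

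$$(XU(r,t)x|U(r,t)y)=(Xx|y)-\int_t^r\big\{(V(r,\zeta)XU(r,\zeta)x|A_\zeta^\sigma y)+(A_\zeta^\sigma x|V(r,\zeta)XU(r,\zeta)y)\big\}\,d\zeta.$$

Insert this in both terms of the mild formula. Fubini's theorem, which applies by (2.6), yields the integrated form of (4.4).

Since $r\mapsto A_r^\sigma A_t^{-1}$ is continuous for $r\ge t$, (4.4) shows that $r\mapsto A_t^{*-1}W(r)A_t^{-1}$ is $C^1$ in norm. We may therefore differentiate $(W(r)Sx|Sy)$ for $r>t$ and any $x,y\in H$. By (2.3) the derivative is

$$-(Y(r)Sx|\Gamma y)-(\Gamma x|Y(r)Sy)-(F(r)Sx|Sy).$$

Integration gives (4.5).

(ii) For a classical solution, $Y$ is continuous by (4.1) and Lemma 2.1, and (4.4) holds by (4.2). Hence (4.5) holds too.

Fix $\tau$, and let $\widetilde W(t)$ be the right side of the mild formula. It is a mild solution on $[0,\tau[$, it tends strongly to $W(\tau)$, and $\|\widetilde Y(t)\|\le c(\tau-t)^{\sigma-1}$. Applying (i) with endpoints $\tau'\to\tau^-$, we see that $\widetilde W$ also satisfies (4.5). By (2.1) and (2.4), the integrable function $d=\|Y-\widetilde Y\|$ obeys

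$$d(t)\le c\int_t^\tau(r-t)^{\sigma-1}d(r)\,dr.$$

Thus $d=0$.

(iii) If $W$ is $C^1$, then (4.4) with $s=t$ shows that $W(t)\in D_{\Lambda(t)}$ and that (4.3) holds. If $\Lambda W$ is continuous, then (4.2) and (4.4) with $s=0$ give, by density,

$$W(t)=W(0)-\int_0^t(\Lambda W+F)\,dr.$$

In both cases $W$ is classical. ∎

**Proposition 4.2.** *Let $p$ be admissible and let $\kappa$ be $p$-Dini. Suppose that $F=F_1+F_2$, with $F_1,F_2\in C([0,T[,\Sigma(H))$, and that*

- *$\|F_1(r)-F_1(t)\|\le\omega(|r-t|)$ for a $p$-Dini function $\omega$;*
- *$A_t^{*\theta}F_2(t)$ is locally bounded for some $\theta\in\,]0,1[$.*

*Then every mild solution of (4.3) is classical.*

*Proof.* Fix $\tau_0<\tau<T$ and let $t\in[0,\tau_0]$. Put $r=t+h$, $S=S_t(h)$, and $\Gamma=\Gamma(t,r)$. We rewrite (4.5) as

$$W(t)=S_t(\tau-t)^*W(\tau)S_t(\tau-t)+\int_0^{\tau-t}S^*F_1(t)S\,dh+R_0(t),$$

where $R_\ell(t)=\int_\ell^{\tau-t}R(t,h)\,dh$ and

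$$R(t,h)=S^*[F_1(r)-F_1(t)+F_2(r)]S+\Gamma^*Y(r)S+S^*Y(r)^*\Gamma.$$

If $X\in\Sigma(H)$ and $A_t^*X$ is bounded, then $X\in D_{\Lambda(t)}$ and $\Lambda(t)X=-A_t^*X-(A_t^*X)^*$. Hence the first term has a continuous image under $\Lambda(t)$. So does the second, whose image is

$$S_t(\tau-t)^*F_1(t)S_t(\tau-t)-F_1(t).$$

By Lemma 4.1(iii), it remains to prove that $A_t^*R_0(t)$ is bounded and continuous.

For $0<\ell<\tau-\tau_0$, the function $A_t^*R_\ell(t)$ is continuous by Lemma 2.1. Let $x\in H$ and $y\in D(A_t)$. Since $Y$ is bounded on $[0,\tau]$, (2.4) and (2.5) give

$$\begin{aligned}
|([F_1(r)-F_1(t)]Sx|SA_ty)|&\le c\,\omega(h)\|x\|\,\|A_tS_t(h/2)y\|,\\
|(Y(r)Sx|\Gamma A_ty)|+|(\Gamma x|Y(r)SA_ty)|&\le c\,\kappa(h)\|x\|\,\|A_tS_t(h/2)y\|,\\
|(F_2(r)Sx|SA_ty)|&\le c\,h^{\theta-1}\|x\|\,\|y\|.
\end{aligned}$$

These are all the terms of $(R(t,h)x|A_ty)$. Integrate over $]0,\ell[$, using Hölder's inequality for the measure $dh/h$ and (1.3). It follows that $R_0(t)-R_\ell(t)$ maps $H$ into $D(A_t^*)$, and

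$$\|A_t^*[R_0(t)-R_\ell(t)]\|\le c\Big(\int_0^\ell[\omega(h)+\kappa(h)]^p\,\frac{dh}h\Big)^{1/p}+c\,\ell^\theta.$$

The right side is independent of $t\in[0,\tau_0]$ and tends to $0$ with $\ell$. ∎

## 5. The Riccati Equation

We call $Q$ a mild solution of (0.3) if it is a mild solution of (4.3) with $F=F_Q:=M-K_Q^*N^{-1}K_Q$. The operator $P$ and all classical solutions are mild solutions. For any of them, and $t<\tau<T$,

$$K_Q(t)^*=U(\tau,t)^*Q(\tau)k(\tau,t)+\int_t^\tau U(r,t)^*F_Q(r)k(r,t)\,dr.\tag{5.1}$$

After applying $A_t^{*\theta}$, the integrand is bounded by $c_\tau(r-t)^{\alpha-\theta-1}$. Consequently

$$A_t^{*\theta}K_Q(t)^*N(t)^{-1}K_Q(t)\ \text{ is locally bounded on }[0,T[\ \text{ for }0<\theta<\alpha.\tag{5.2}$$

This space regularity is what makes any modulus of continuity for $N$ and $B$ unnecessary.

**Theorem 5.1.** *Assume Hypotheses 1.1–1.3. Let $p$ be admissible and let $\kappa$ be $p$-Dini. Then the operator $P$ of (3.1) is a classical solution of (0.3) if and only if*

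$$W_M(t):=\int_t^TU(r,t)^*M(r)U(r,t)\,dr$$

*belongs to $C^1([0,T[,\Sigma(H))$. This condition does not involve $G$, $N$, or $P_T$. It holds whenever $\omega_M$ is $p$-Dini.*

*Proof.* By Proposition 3.3, $P-W_M$ is a mild solution of (4.3) with $F=-K_P^*N^{-1}K_P$. By (5.2) and Proposition 4.2 it is classical. The equivalence now follows from Lemma 4.1(iii). For the last assertion, apply Proposition 4.2 to $W_M$ with $F_1=M$ and $F_2=0$. ∎

**Theorem 5.2.** *Assume Hypotheses 1.1–1.3, and let $\kappa$ and $\omega_M$ be $p$-Dini for an admissible $p$. Then (0.3) has a classical solution converging strongly to $P_T$ as $t\to T^-$ if and only if $P_T^{1/2}L_T$ is closable on $\mathcal D_c$. In that case (3.1), with $\mathcal D=\mathcal D_c$, is such a solution.*

*Proof.* Sufficiency follows from Theorem 5.1 and Proposition 3.1.

Conversely, let $Q$ be such a solution. We first derive the usual completion of squares (compare [AB, Lemma 2.1]). Let $u\in\mathcal D_c$ be bounded and let $y=Lu$. For $X\in\Sigma(H)$, splitting a double integral along the diagonal gives

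$$(Xy(t)|y(t))=2\operatorname{Re}\int_0^t(k(t,r)^*XU(t,r)y(r)|u(r))\,dr.$$

By the adjoint of (5.1) and Fubini's theorem,

$$(Q(\tau)y(\tau)|y(\tau))+\int_0^\tau(F_Qy|y)\,dt=2\operatorname{Re}\int_0^\tau(K_Qy|u)\,dt.$$

With $\mathcal Ru:=N^{1/2}u+N^{-1/2}K_QLu$, this reads

$$(Q(\tau)y(\tau)|y(\tau))+\int_0^\tau\{(My|y)+(Nu|u)\}\,dt=\int_0^\tau\|\mathcal Ru\|^2\,dt.$$

The function $Q$ is bounded by the uniform boundedness principle, and $y(\tau)\to L_Tu$. Letting $\tau\to T^-$, we obtain $\|\Theta u\|=\|\mathcal Ru\|_{L^2(0,T;\mathcal U)}$.

Now let $u_n\in\mathcal D_c$, $u_n\to0$, and $P_T^{1/2}L_Tu_n\to z$. By truncation we may take each $u_n$ bounded. Since $\Theta u_n\to(0,0,z)$, the sequence $\mathcal Ru_n$ converges in $L^2(0,T;\mathcal U)$. It tends to $0$ in $L^2(0,\tau;\mathcal U)$ for each $\tau<T$, so its limit is $0$. Hence $z=0$. ∎

**Remark 5.3.** (i) Under the hypotheses of [AT1], $\kappa$ and $\omega_M$ are bounded by positive powers of $h$ (Proposition 1.5), and $Z=\{0\}$ for $\mathcal D=D(L_{0T})$. So Theorem 5.1 and Proposition 3.1 contain Theorems 8.2 and 5.5 of that paper.

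(ii) Every invertible $P_T$ still satisfies the closability condition. Indeed, for $y\in D(A_T^*)$ the function $A_t^*S_t(T-t)^*y$ is bounded, by (2.5). Then $V(T,t)y$ is bounded by (2.9), and $k(T,t)^*y$ is bounded by (2.8). Thus $L_T$, with domain $\mathcal D_c$, has a densely defined adjoint.

## 6. Sharpness of the Dini Conditions

In this section $T=1$. A *concave modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$.

**Theorem 6.1.** *Let $\omega$ be a concave modulus which, for some $p>1$, is not $p$-Dini. Then there are a Hilbert space $H$, an operator $A_0$, and operators $C(t)\in\Sigma(H)$ with*

$$C(0)=0,\qquad\|C(t)\|\le\tfrac12,\qquad\|C(t)-C(s)\|\le\omega(|t-s|),$$

*such that each of the choices*

$$\text{(I)}\quad A(t)=-A_0,\ \ M(t)=1+C(t);\qquad\qquad\text{(II)}\quad A(t)=-A_0+C(t),\ \ M(t)=1$$

*has the following properties.*

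(a) *Hypotheses 1.1 and 1.2 hold with $\kappa=c\,\omega$.*

(b) *For all $G,N,P_T$ as in Hypothesis 1.3, equation (0.3) has no nonnegative classical solution, and $\|P(t)-P(0)\|/t\to\infty$ as $t\to0^+$.*

*If $\omega$ is not $2$-Dini, all $A(t)$ can be taken self-adjoint and negative.*

*Proof.* **Step 1: a basis.** Put $\omega_j=\omega(2^{-j})$, so that $\sum\omega_j^p=\infty$. We need a Schauder basis $(e_j)_{j\ge1}$ of a Hilbert space $H_1$, with $\|e_j\|$ constant, and a vector

$$x=\sum_{j\ge1}x_je_j\in H_1,\qquad x_j\ge0,\qquad\sum_{j\ge1}\omega_jx_j=\infty.\tag{6.1}$$

If $\omega$ is not $2$-Dini, then $(\omega_j)\notin\ell^2$, and we take an orthonormal basis.

In general choose $\beta\in\,]1/p,1[$ and $x_j=j^{\beta-1}$. If $\sum\omega_jx_j$ were finite, monotonicity would give $\omega_j\le cj^{-\beta}$, and hence $\sum\omega_j^p<\infty$. So the sum diverges.

Let $H_1$ be the closed span of the functions $e_j(s)=e^{ijs}$, $j\ge1$, in $L^2(]-\pi,\pi[,|s|^\beta ds)$. By Babenko's theorem [Ba], the Fourier partial sums are uniformly bounded in this weighted space, so $(e_j)$ is a basis of $H_1$. By Abel summation, the partial sums of $\sum j^{\beta-1}e^{ijs}$ converge for $s\ne0$ and are bounded by $c|s|^{-\beta}$. By dominated convergence they converge in $H_1$. This proves (6.1).

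**Step 2: the data.** Let $H=\mathbb Ce_0\oplus H_1$ be an orthogonal sum with $\|e_0\|=1$. Let $e_j^*\in H_1$, $j\ge1$, be the biorthogonal vectors, which are bounded. As in [BC], let $A_0$ be the multiplier $A_0e_j=2^je_j$, $j\ge0$.

By summation by parts, a multiplier $(\mu_j)$ has norm at most $c(\sup|\mu_j|+\sum|\mu_{j+1}-\mu_j|)$. Taking $\mu_j=(\lambda+2^j)^{-1}$ shows that $-A_0$ satisfies (1.1).

Choose a nonzero Lipschitz function $\chi\ge0$ supported in $[\frac12,1]$, and set

$$m(t)=\epsilon\sum_{j\ge1}\omega_j\chi(2^jt)e_j^*,\qquad C(t)z=(z|e_0)m(t)+(z|m(t))e_0.$$

At most two terms contribute to $m(t)-m(s)$. By monotonicity and concavity, each is bounded by

$$c\epsilon\,\omega_j\min(1,2^j|t-s|)\le c\epsilon\,\omega(|t-s|).$$

For small $\epsilon>0$, the stated bounds on $C$ and assertion (a) follow. If the basis is orthonormal, the operators $A(t)$ are self-adjoint and negative.

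**Step 3: failure of regularity.** Let $Q\ge0$ be any mild solution of (0.3). We claim that $Q(0)\notin D_{\Lambda(0)}$.

First, $(Q(0)e_0|e_0)>0$. Otherwise $Q(0)e_0=0$, and by (4.4) the function $(Q(t)e_0|e_0)$ would have value $0$ and derivative $-1$ at $t=0$. Choose $\tau\in\,]0,1[$ so that this function is positive on $[0,\tau]$.

Apply (4.5) at $t=0$ to $e_0$. In case (I) we have $\Gamma=0$, and in case (II) we have $\Gamma(0,r)^*Y(r)=S_0(r)^*C(r)Q(r)$. Hence

$$Q(0)e_0=e^{-\tau}S_0(\tau)^*Q(\tau)e_0+\int_0^\tau e^{-r}S_0(r)^*[b(r)m(r)+f(r)]\,dr,$$

where

$$\begin{aligned}
\text{(I)}\quad&b=1,&&f=e_0-K_Q^*N^{-1}K_Qe_0;\\
\text{(II)}\quad&b=(Qe_0|e_0),&&f=e_0-K_Q^*N^{-1}K_Qe_0+(Qe_0|m)e_0+Qm.
\end{aligned}$$

In both cases $A_r^{*\theta}f(r)$ is bounded on $[0,\tau]$ for $0<\theta<\alpha$, by (5.2). By (2.5), the contribution of $f$ belongs to $D(A_0^*)$. Neither (5.2) nor (2.5) uses a Dini condition.

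Suppose that $Q(0)\in D_{\Lambda(0)}$. Since $e_0\in D(A_0)$, the definition of $D_{\Lambda(0)}$ gives $Q(0)e_0\in D(A_0^*)$. Therefore

$$\varphi:=\int_0^\tau e^{-r}b(r)S_0(r)^*m(r)\,dr\in D(A_0^*).$$

For all large $j$, with some $c>0$,

$$(A_0^*\varphi|e_j)=\epsilon\,\omega_j2^j\int_0^\tau e^{-r}b(r)e^{-2^jr}\chi(2^jr)\,dr\ge c\,\omega_j.$$

By (6.1), the series $(A_0^*\varphi|x)=\sum x_j(A_0^*\varphi|e_j)$ diverges. This contradiction proves the claim.

By Lemma 4.1(ii), there is no nonnegative classical solution. If $\|P(t)-P(0)\|/t$ were bounded along some sequence $t\to0^+$, then (4.4) would give $P(0)\in D_{\Lambda(0)}$. This proves (b). ∎

**Corollary 6.2.** *Let $\omega$ be a concave modulus, and consider the problems satisfying Hypotheses 1.1–1.3 with $\kappa+\omega_M\le c\,\omega$ for some $c$.*

(i) *The operator $P$ is classical for all these problems if and only if $\omega$ is $p$-Dini for every $p>1$.*

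(ii) *It is classical for all those with dissipative generators if and only if $\omega$ is $2$-Dini.*

*Proof.* Combine Theorems 5.1 and 6.1 with Proposition A.1. ∎

## 7. Examples

Let $\mathcal V$ be a Hilbert space densely and continuously embedded in $H$, with antidual $\mathcal V'$. Let $a(t;\cdot,\cdot)$ be uniformly bounded, uniformly coercive sesquilinear forms on $\mathcal V$, with associated operators $A_t$. Given $b\in C([0,T],\mathcal L(\mathcal U,\mathcal V'))$, define $G(t)$ by

$$a(t;G(t)u,v)=\langle b(t)u,v\rangle,\qquad v\in\mathcal V.$$

**Proposition 7.1.** *Suppose that, for a nondecreasing function $\mu$,*

$$|a(t;z,v)-a(r;z,v)|\le\mu(|t-r|)\|z\|_{\mathcal V}\|v\|_{\mathcal V},\qquad\int_0^T\frac{\mu(h)^2}{h^2}\,dh<\infty.\tag{7.1}$$

*Let $M,N,P_T$ be as in Hypothesis 1.3, and let $\omega_M$ be $2$-Dini. Then (0.3) has a nonnegative classical solution converging strongly to $P_T$.*

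*Proof.* Hypothesis 1.1 is standard, and $p=2$ is admissible by dissipativity. Coercivity gives $\|z\|_{\mathcal V}^2\le c\|z\|\,\|A_tz\|$, and likewise for $A_t^*$. Hence

$$\|z\|_{\mathcal V}\le ch^{-1/2}(\|z\|+h\|A_tz\|),\qquad\|S_t(h)^*\|_{\mathcal L(H,\mathcal V)}\le ch^{-1/2}e^{-ah}.$$

The second bound shows that $A_t^{*-\theta}$ is uniformly bounded from $H$ to $\mathcal V$ for $\theta>\frac12$. Thus (1.2) holds with $\sigma<\frac12$ and $\kappa(h)=ch^{-1/2}\mu(h)$. This function is $2$-Dini, and it tends to $0$ because $\mu(h)^2/h\le2\int_h^{2h}\mu(s)^2s^{-2}\,ds$.

By the Lax–Milgram theorem, $G$ is continuous. For $\alpha<\frac12$ and $f\in D(A_t^{*\alpha})$,

$$|(G(t)u|A_t^{*\alpha}f)|=|\langle b(t)u,A_t^{*(\alpha-1)}f\rangle|\le c\|u\|\,\|f\|.$$

So Hypothesis 1.3 follows from Lemma 2.1(ii).

Finally let $\psi(t)=U(T,t)^*y$. By (2.6), $\psi$ is locally bounded in $\mathcal V$ on $[0,T[$. By (2.7), $\frac d{dt}(z|\psi)=a(t;z,\psi)$ for $z\in D(A_0)$, which is dense in $\mathcal V$. Thus $\psi$ is the variational solution of the adjoint problem, and the energy identity gives $\int_0^T\|\psi\|_{\mathcal V}^2\,dt\le c\|y\|^2$. Since $k(T,t)^*y=b(t)^*\psi(t)$, the operator $L_T$ is bounded on $\mathcal D_c$. Theorem 5.2 applies. ∎

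**Remark 7.2.** Condition (7.1) allows $\mu(h)\sim h^{1/2}|\log h|^{-\beta}$ for $\beta>\frac12$. The proposition fails for $\beta=\frac12$, even with symmetric forms and $M=1$.

To see this, take the self-adjoint example (II) with $\omega(h)=(2-\log h)^{-1/2}$ and $\mathcal V=D(A_0^{1/2})$. Since $h^{-1/2}\omega(h)$ decreases, for $h=|t-s|$ we have

$$\|m(t)-m(s)\|_{\mathcal V'}\le c\sup_j2^{-j/2}\omega_j\min(1,2^jh)\le ch^{1/2}\omega(h).$$

**Example 7.3 (Neumann control).** Let $\Omega$ be a bounded Lipschitz domain. Take $H=[L^2(\Omega)]^d$, $\mathcal V=[W^{1,2}(\Omega)]^d$, $\mathcal U=[L^2(\partial\Omega)]^d$, and

$$a(t;z,v)=\int_\Omega\Big\{\sum_{i,j}(A_{ij}(t,x)D_jz|D_iv)+(z|v)\Big\}\,dx,\qquad\langle bu,v\rangle=\int_{\partial\Omega}(u|v).$$

Assume that the coefficients are bounded and measurable, and that $\operatorname{Re}\sum(A_{ij}\xi_j|\xi_i)\ge\nu_0\sum|\xi_i|^2$ with $\nu_0>0$. This is system (9.3) of [AT1].

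Proposition 7.1 applies when the time modulus of the coefficients in $L^\infty(\Omega)$ satisfies the integral condition in (7.1). In [AT1] the boundary is of class $C^2$, and the coefficients lie in

$$C^{\gamma+1/2}([0,T],C(\overline\Omega))\cap C^\gamma([0,T],C^1(\overline\Omega)).$$

**Example 7.4 (Dirichlet control).** Consider system (9.2) of [AT1], with the assumptions made there on the domain and the coefficients. Its generators are dissipative. By [AT1, Proposition 9.1 and Theorem 9.3] and Proposition 1.5, our conditions on $A$ and $G$ hold.

By Theorem 5.2 and Remark 5.3(ii), there is a classical solution with final datum $P_T=1$ as soon as $N$ is continuous and $\omega_M$ is $2$-Dini. The boundary condition $y=u$ may also be replaced by $y=\beta(t,x)u$ with any $\beta\in C([0,T],L^\infty(\partial\Omega))$.

## Appendix A. Admissible Exponents

The first part of the next proposition adapts to semigroups the argument of Gurarii and Gurarii [GG] and James [J] for bases in uniformly convex spaces. The second part is known.

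**Proposition A.1.** *Under Hypothesis 1.1, estimate (1.3) holds for some finite $q\ge2$ depending only on $c_0$ and $\vartheta$. If every $A(t)$ is dissipative, it holds with $q=2$.*

*Proof.* Fix $t$. All constants in the first part depend only on $c_0$ and $\vartheta$. Let $c_1\ge1$ bound the semigroups, and put $\psi_j=2^jA_t^*S_t(2^j)^*$ for $j\in\mathbb Z$. Let $a_n$ be the supremum of $\|\sum_{j\in J}\psi_jf_j\|$ over all sets $J$ with at most $n$ elements and all $f_j$ with $\|f_j\|\le1$. By (2.1), $a_n\le cn$.

Suppose that $|J|\le2n$. Choose an integer $l$ such that $J\cap\{j>l\}$ and $J\cap\{j\le l\}$ each have at most $n$ elements. Let $u$ and $v$ be the corresponding partial sums, and put $S=S_t(2^l)^*$. By (2.1),

$$\|(1-S)\psi_j\|\le c2^{l-j}\quad(j>l),\qquad\|S\psi_j\|\le c2^{j-l}\quad(j\le l).$$

Therefore $\|u-S(u-v)\|\le c$, and so $\|u\|^2\le2c_1^2\|u-v\|^2+c$. By the parallelogram identity,

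$$\|u+v\|^2=2\|u\|^2+2\|v\|^2-\|u-v\|^2\le\Big(4-\frac1{2c_1^2}\Big)a_n^2+c.$$

Define $\beta\in\,]\frac12,1[$ by $4^\beta=4-1/(2c_1^2)$. Then $a_{2n}^2\le4^\beta a_n^2+c$, whence $a_n\le cn^\beta$.

By duality, $\sum_{j\in J}\|\psi_j^*x\|\le c|J|^\beta\|x\|$. So the $n$th largest of the numbers $\|\psi_j^*x\|$ is at most $cn^{\beta-1}\|x\|$, and

$$\sum_{j\in\mathbb Z}\|\psi_j^*x\|^q\le c_q\|x\|^q\qquad\text{for }q>\frac1{1-\beta}.$$

Since $\|hA_tS_t(h)x\|\le2c_1\|\psi_j^*x\|$ for $h\in[2^j,2^{j+1}]$, estimate (1.3) follows.

For the second part we use the following theorem; see [Mc] and [Ha, Chapter 7]. If $\mathcal A$ is an injective m-accretive operator in a Hilbert space, sectorial of angle less than $\pi/2$, then

$$\int_0^\infty\|h\mathcal Ae^{-h\mathcal A}x\|^2\,\frac{dh}h\le c\|x\|^2.$$

Applying it to the orthogonal direct sum of all the $A_t$ gives (1.3) with a constant independent of $t$. ∎
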